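# On the Sharp Convergence Threshold of the Incremental Cubic Regularized Symmetric Rank-1 Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen, Lam and Chan proposed an incremental cubic regularized symmetric rank-1 method (ICuREG-SR1) for sums of $N$ functions of $d$ variables and supported it by experiments. This paper determines how far its initial matrices $B_i^0$ may underestimate the component Hessians. Suppose that the objective is bounded below, that $0\preceq\nabla^2f_i\preceq(1+\delta)B_i^0$, and that the method applies safeguarded positive semidefinite corrections with bounded cubic shifts. For arbitrary positive definite initial matrices, we prove that the worst-case threshold for global convergence is $\delta=(\pi^2+o(1))/\ln^2m$ as $m=\min\{N,d\}\to\infty$. The matching examples are strongly convex quadratics on which every update is skipped and the iterates diverge geometrically. For the cyclic iteration with fixed matrices, the threshold for the two-sided relative Hessian error is $(\pi+o(1))/\ln m$. Hence no fixed relative accuracy suffices for all problem sizes. For identity initial matrices, the critical Lipschitz constant of the component gradients lies between $7/4$ and $1+\pi^2/4$.

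**INDEX TERMS** quasi-Newton method, symmetric rank-1, incremental optimization, global convergence, lower bound, triangular truncation.

## I. INTRODUCTION

Training a model on a large dataset typically leads to the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

Incremental quasi-Newton methods store a quadratic model of each $f_i$, minimize the sum of the models, and refresh one model per iteration in cyclic order. They use no line search, since evaluating $f$ costs a full pass over the data. Their stability therefore depends on the stored matrices.

In [1], Chen, Lam and Chan analyze the cubic regularized SR1 update of Benson and Shanno [2]. Their Theorem 1 gives global convergence of the line search method when its matrices are bounded and uniformly positive definite. They then introduce the incremental version ICuREG-SR1, for which they give no convergence theorem. We ask how far global convergence extends to that version.

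In [3], the incremental framework is introduced with BFGS updates and analyzed locally. Explicit superlinear rates are obtained in [4], [5] for modified BFGS and SR1 updates. These results require the initial point and matrices to be accurate, with tolerances that depend on the conditioning of the problem.

Global results are known for MISO and Finito [6], [7], which use the same iteration with fixed scalar matrices. In [8], cyclic order and a different metric for each component are allowed, provided that every model majorizes its component. In [9], the models may underestimate curvature by a factor approaching two, but they all share one scalar matrix. To our knowledge, the amount of underestimation that can be tolerated when the matrices differ has not been determined.

Our main contributions are as follows, where $m=\min\{N,d\}$ and $f$ is bounded below.

- We prove global convergence of ICuREG-SR1, with safeguarded positive semidefinite corrections and bounded shifts, if $0\preceq\nabla^2f_i\preceq(1+\delta)B_i^0$ and $\delta$ is below an explicit bound asymptotic to $\pi^2/\ln^2m$. No bound on the matrices or independence of the steps is assumed. If $B_i^0=I$, then $\delta<3/4$ suffices (see *Theorem 2*).
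- We construct strongly convex quadratic sums on which all SR1 denominators vanish and the method diverges from points arbitrarily close to the solution (see *Theorem 3*).
- We deduce that $\pi^2/\ln^2m$ is asymptotically sharp, including the constant. For fixed matrices with two-sided relative error, the asymptotically sharp threshold is $\pi/\ln m$ (see *Theorem 4*).

The logarithm comes from triangular truncation. The truncation estimate inside Lemma 3 is a matrix form of a classical inequality for Volterra operators [10], and we include a proof. Triangular truncation is also known to affect the rates of SOR and Kaczmarz iterations [11], [12]. Here it decides whether the method converges at all.

Section II defines the algorithm, and Section III proves convergence. Section IV gives the lower bounds, Section V gives a small example, and Section VI concludes.

*Mathematical Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_B^2=v^TBv$. The imaginary unit is $\iota$. We set

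$$h_n=\frac2\pi\sum_{j=1}^n\frac1{2j-1}=\frac{\ln n}{\pi}+O(1),\qquad \Gamma_m=h_m+\frac32 .$$

## II. ALGORITHM DEFINITION

### A. INCREMENTAL FRAMEWORK

After iteration $k$, component $i$ has a point $z_i^k$, a matrix $B_i^k\succ0$ and a model

$$q_i^k(x)=f_i(z_i^k)+\nabla f_i(z_i^k)^T(x-z_i^k)+\tfrac12\|x-z_i^k\|_{B_i^k}^2 .$$

Initially $z_i^0=x_0$ for all $i$. With $\tilde B^k=\sum_iB_i^k$, the next iterate minimizes $Q^k=\sum_iq_i^k$:

$$x_{k+1}=(\tilde B^k)^{-1}\sum_{i=1}^N\big(B_i^kz_i^k-\nabla f_i(z_i^k)\big).\tag{2}$$

For every integer $k$, let $i_k\in\{1,\dots,N\}$ be congruent to $k$ modulo $N$. Iteration $k\ge1$ moves the point of component $i_k$ to $x_k$ and may change its matrix. The other components are unchanged. We put $x_j=x_0$ for $j\le0$ and

$$s_k=x_k-x_{k-N},\qquad y_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_{k-N}),\qquad r_k=B_{i_k}^{k-1}s_k-y_k .$$

### B. CUBIC REGULARIZED SR1 CORRECTION

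Fix $\epsilon\in(0,1)$. ICuREG-SR1 [1, Algorithm 2] leaves the matrix unchanged unless

$$|r_k^Ts_k|>\epsilon\|r_k\|\|s_k\|.\tag{3}$$

If (3) holds, it either skips the update or chooses a cubic parameter $M_k\ge0$ and sets

$$B_{i_k}^k=B_{i_k}^{k-1}+\frac{v_kv_k^T}{v_k^Ts_k},\qquad v_k=\mu_ks_k-r_k,\qquad \mu_k=\tfrac12M_k\|s_k\|.\tag{4}$$

The choice $M_k=0$ is the ordinary SR1 update. In [1] the initial matrices are identities. We consider both that choice and arbitrary $B_i^0\succ0$.

*Assumption 1:* Each $f_i$ is twice continuously differentiable with bounded Hessian, and $f$ is bounded below.

*Assumption 2:* The shifts $\mu_k$ are bounded, and every correction that is applied satisfies $v_k^Ts_k\ge\epsilon\|v_k\|\|s_k\|>0$.

Assumption 2 combines the safeguard (41) of [1] with the property, stated in Section IV of [1], that the corrections are positive. The "Case II" formula for $M_k$ in [1] was derived for the inverse matrix, and applied literally it can give a negative correction. Under Assumption 2 such a correction is rejected. Our divergence examples do not depend on this point, because (3) never holds in them.

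## III. CONVERGENCE RESULTS

We first show that the matrices converge, whatever the steps are.

**Lemma 1.** Under Assumptions 1 and 2, each sequence $\{B_i^k\}$ converges to a matrix $B_i\succeq B_i^0$.

*Proof:* Fix $i$ and consider only the iterations at which its matrix is corrected. Denote the corrections by $D_k\succeq0$, and let $a_k=s_k/\|s_k\|$. By (4), $B_i^ks_k=y_k+\mu_ks_k$. Hence $a_k^TB_i^ka_k\le C$ for a constant $C$.

Partition the unit sphere into finitely many cells of diameter at most $\epsilon/2$. If $a_j$ and $a_k$ lie in the same cell, then $v_j^Ta_k\ge\epsilon\|v_j\|/2$, so

$$a_k^TD_ja_k\ge\tfrac14\epsilon^2\|D_j\|.$$

Summing over the indices $j\le k$ in that cell gives $\sum_j\|D_j\|\le4C/\epsilon^2$. Thus the corrections are summable in each cell, and hence in total. ∎

The next lemma bounds the secant residual by the error of the model value.

**Lemma 2.** Let $B\succ0$, $\alpha>0$ and $\delta\ge0$. Suppose $(1-\alpha)B\preceq\nabla^2g\preceq(1+\delta)B$ everywhere. For any $z$ and $s$, put

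$$e=g(z)+\nabla g(z)^Ts+\tfrac12\|s\|_B^2-g(z+s),\qquad r=Bs-\nabla g(z+s)+\nabla g(z).$$

Then

$$\|r\|_{B^{-1}}^2\le\alpha\delta\|s\|_B^2+2(\alpha-\delta)e.\tag{5}$$

*Proof:* After a linear change of variables, $B=I$. As functions of $s$, both $e+\frac\delta2\|s\|^2$ and $\frac\alpha2\|s\|^2-e$ are convex, have minimum zero at $s=0$, and have Hessian at most $(\alpha+\delta)I$. Any such function $\varphi$ satisfies $\|\nabla\varphi\|^2\le2(\alpha+\delta)\varphi$, as one gradient step shows. Therefore

$$\|r+\delta s\|^2\le(\alpha+\delta)(\delta\|s\|^2+2e),\qquad \|\alpha s-r\|^2\le(\alpha+\delta)(\alpha\|s\|^2-2e).$$

Add $\alpha$ times the first inequality to $\delta$ times the second. The cross terms cancel, and division by $\alpha+\delta$ gives (5). ∎

We now bound the amplification of residuals by the cyclic order.

**Lemma 3.** Let $B_1,\dots,B_N\succ0$ and $\tilde B=\sum_iB_i$. Every finitely supported sequence $\{u_j\}_{j\in\mathbb Z}$ in $\mathbb R^d$ satisfies

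$$\sum_k\Big\|\tilde B^{-1}\sum_{j=k-N}^{k-1}u_j\Big\|_{B_{i_k}}^2\le\Gamma_m^2\sum_j\|u_j\|_{B_{i_j}^{-1}}^2.\tag{6}$$

*Proof:* Put $V_i=B_i^{1/2}\tilde B^{-1/2}$, so that $\sum_iV_i^TV_i=I$. The block matrix $P=[V_iV_j^T]$ is an orthogonal projector. Let $P_L$ be its strictly lower block triangular part, $P_D$ its block diagonal, and $S=P_L-P_L^T$. We first prove that $\|S\|\le h_m$.

Since $\|V_i\|^2\le\min\{1,\operatorname{tr}V_i^TV_i\}$, we have $\kappa:=\sum_i\|V_i\|^2\le m$. Divide $[0,1]$ into consecutive intervals of lengths $\tau_i=\|V_i\|^2/\kappa$. Given a complex unit vector $\xi=(\xi_1,\dots,\xi_N)$, let $F(t)=V_i^T\xi_i/\tau_i$ on the $i$-th interval. For odd $l\in\mathbb Z$, let

$$F_l=\int_0^1F(t)e^{-\iota\pi lt}\,dt .$$

The Fourier series of the sign function on $(-1,1)$ gives

$$\xi^*S\xi=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-t')F(t)^*F(t')\,dt\,dt'=\frac{2}{\iota\pi}\sum_{l\ \mathrm{odd}}\frac{\|F_l\|^2}{l}.\tag{7}$$

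Each $F_l$ has the form $\sum_ic_iV_i^T\xi_i$ with $|c_i|\le1$, so $\|F_l\|\le1$. Bessel's inequality gives

$$\sum_l\|F_l\|^2\le\sum_i\|V_i^T\xi_i\|^2/\tau_i\le\kappa\le m .$$

Under these constraints, the positive terms of the last sum in (7) total at most $\sum_{j=1}^m(2j-1)^{-1}$. The same bound holds for the absolute values of the negative terms. Thus $|\xi^*S\xi|\le h_m$. Since $\iota S$ is Hermitian, $\|S\|\le h_m$.

Next, $0\preceq P,P_D\preceq I$, and

$$2P_L=P-P_D+S,\qquad 2(P-P_L)=P+P_D-S .$$

Hence $\|P_L\|+\|P-P_L\|\le\Gamma_m$.

Group the vectors $B_{i_j}^{-1/2}u_j$ with $pN<j\le(p+1)N$ into a block vector $\eta^{(p)}$. The left side of (6) equals

$$\sum_p\big\|P_L\eta^{(p)}+(P-P_L)\eta^{(p-1)}\big\|^2 .$$

The triangle inequality in $\ell^2$ proves (6). ∎

As in the analysis of MISO [6], we follow the minimum of the aggregate model. Our models need not majorize $f_i$, so this minimum has no obvious lower bound. We handle this by stopping the iterates at $x_K$ and adding one fictitious pass.

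**Lemma 4.** Suppose Assumption 1 holds and $B_i^k\to B_i\succ0$ for every $i$. Put $\tilde B=\sum_iB_i$ and $u_k=\tilde B(x_{k+1}-x_k)$. For $K\ge1$ and $1\le k<K+N$, define

$$\hat s_k=x_{\min\{k,K\}}-x_{k-N}=\tilde B^{-1}\sum_{j\in J_k}u_j,\tag{8}$$

where $J_k=\{k-N,\dots,k-1\}\cap\{0,\dots,K-1\}$. Let $e_k$ be the quantity $e$ of Lemma 2 for $g=f_{i_k}$, $B=B_{i_k}$, $z=x_{k-N}$ and $s=\hat s_k$. Then:

(i) $u_k=B_{i_k}s_k-y_k+o(\|s_k\|)$.

(ii) For each $\omega>0$ there is a constant $C$, independent of $K$, with $\sum_ke_k\le C+\omega\sum_k\|\hat s_k\|^2$.

(iii) If $\sum_k\|u_k\|^2<\infty$, then $\sum_k\|\nabla f(x_k)\|^2<\infty$.

*Proof:* Since $\nabla Q^{k-1}(x_k)=0$, replacing one model gives $\nabla Q^k(x_k)=-r_k$. Thus $x_{k+1}-x_k=(\tilde B^k)^{-1}r_k$. The matrices converge and $y_k=O(\|s_k\|)$, so (i) follows.

For (ii), let $W_k=\min Q^k$ and $\hat e_k=(q_{i_k}^{k-1}-f_{i_k})(x_{\min\{k,K\}})$. If $k<K$, then

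$$W_k\le Q^k(x_k)=W_{k-1}-\hat e_k .$$

If $K\le k<K+N$, then $q_{i_k}^{k-1}=q_{i_k}^{K-1}$. These last $N$ errors therefore sum to $W_{K-1}-Nf(x_K)$. Since $W_0\le Nf(x_0)$, we obtain

$$\sum_{k=1}^{K+N-1}\hat e_k\le N\big(f(x_0)-\inf f\big).$$

Moreover,

$$|e_k-\hat e_k|\le\tfrac12\|B_{i_k}^{k-1}-B_{i_k}\|\,\|\hat s_k\|^2 .$$

The coefficient is at most $\omega$ beyond an index independent of $K$. The earlier terms are bounded uniformly in $K$. This proves (ii).

Finally, $\nabla Q^k(x_{k+1})=0$ implies

$$\|\nabla f(x_{k+1})\|=O\Big(\sum_i\|x_{k+1}-z_i^k\|\Big)=O\Big(\sum_{j=k-N+1}^k\|u_j\|\Big),$$

which proves (iii). ∎

The following theorem does not depend on the update formula.

**Theorem 1.** Consider iteration (2) under Assumption 1. Suppose $B_i^k\to B_i\succ0$ and

$$(1-\alpha)B_i\preceq\nabla^2f_i(x)\preceq(1+\delta)B_i\quad\text{for all }i,x,$$

where $\alpha>0$ and $0\le\delta\le\alpha$. If $\alpha\delta\,\Gamma_m^2<1$, then $\sum_k\|\nabla f(x_k)\|^2<\infty$.

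*Proof:* In the notation of Lemma 4, put

$$X_K=\sum_{k=0}^{K-1}\|u_k\|_{B_{i_k}^{-1}}^2,\qquad Y_K=\sum_{k=1}^{K+N-1}\|\hat s_k\|_{B_{i_k}}^2 .$$

Apply (5) to each $\hat s_k$ and sum, discarding the nonnegative left sides for $k\ge K$. For $k<K$ we have $\hat s_k=s_k$. Since $\alpha\ge\delta$, parts (i) and (ii) of Lemma 4 give, for every $\omega>0$,

$$X_K\le(\alpha\delta+\omega)Y_K+C_\omega,$$

with $C_\omega$ independent of $K$. By (8) and Lemma 3, $Y_K\le\Gamma_m^2X_K$. Choose $\omega$ with $(\alpha\delta+\omega)\Gamma_m^2<1$. Then $X_K$ is bounded, and Lemma 4(iii) applies. ∎

**Theorem 2.** Consider ICuREG-SR1 under Assumptions 1 and 2. Let $\delta\ge0$ and suppose

$$0\preceq\nabla^2f_i(x)\preceq(1+\delta)B_i^0\quad\text{for all }i,x.\tag{9}$$

Then $\sum_k\|\nabla f(x_k)\|^2<\infty$ for every $x_0$ in each of the following cases:

(a) $\delta<\Gamma_m^{-2}$;

(b) $B_i^0=I$ for all $i$, and $\delta<3/4$.

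*Proof:* By Lemma 1, $B_i^k\to B_i\succeq B_i^0$. Case (a) follows from Theorem 1 with $\alpha=1$.

In case (b), write $B_i=I+C_i$ with $C_i\succeq0$, and put $w_j=u_j-C_{i_j}s_j$. By (8),

$$\begin{aligned}N\|\hat s_k\|^2+\sum_i\|\hat s_k\|_{C_i}^2&=\sum_{j\in J_k}\hat s_k^T(w_j+C_{i_j}s_j)\\&\le\sum_{j\in J_k}\Big(\tfrac14\|\hat s_k\|^2+\|w_j\|^2+\|\hat s_k\|_{C_{i_j}}^2+\tfrac14\|s_j\|_{C_{i_j}}^2\Big).\end{aligned}$$

Each component occurs at most once in $J_k$, and each $j$ belongs to at most $N$ of these sets. Cancelling and summing over $k$ gives

$$\frac34\sum_k\|\hat s_k\|^2\le\sum_{j=0}^{K-1}\Big(\|w_j\|^2+\tfrac14\|s_j\|_{C_{i_j}}^2\Big).\tag{10}$$

Now apply Lemma 2 with $B=I$ and $\alpha=1$. The model error for this choice is $e_k-\frac12\|\hat s_k\|_{C_{i_k}}^2$. By Lemma 4(i), $w_k=s_k-y_k+o(\|s_k\|)$. Summing as in Theorem 1 gives, for every $\omega>0$,

$$\sum_{j=0}^{K-1}\Big(\|w_j\|^2+(1-\delta)\|s_j\|_{C_{i_j}}^2\Big)\le(\delta+\omega)\sum_k\|\hat s_k\|^2+C_\omega.\tag{11}$$

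Choose $\omega<3/4-\delta$. Since $1-\delta>1/4$, (10) and (11) imply $\sum_k\|s_k\|^2<\infty$. As $u_k=O(\|s_k\|)$, Lemma 4(iii) applies. ∎

## IV. LOWER BOUNDS

### A. A DIVERGENT FAMILY

The bound for (7) is attained when the lowest positive frequencies carry all the weight. We build the components from those frequencies and choose the growth rate so that every SR1 denominator vanishes. One extra coordinate lets all components start at the same point.

**Theorem 3.** Let $n\ge1$, $N>10n$ and $d\ge2n+1$. Let $0<\alpha\le1$ and $\delta>0$ satisfy

$$\alpha\delta\,h_n^2\,(1-10n/N)^2>1.\tag{12}$$

There are a point $x_0$ and positive definite matrices $A_i,B_i^0$ with

$$(1-\alpha)B_i^0\prec A_i\prec(1+\delta)B_i^0,\qquad\sum_iB_i^0=NI,$$

such that ICuREG-SR1, applied to $f_i(x)=\frac12x^TA_ix$, satisfies

$$r_k^Ts_k=0,\qquad\|x_k\|=c\lambda^k\qquad(k\ge1)$$

for some $c>0$ and $\lambda>1$. In particular, no matrix is ever updated. The point $x_0$ can be taken arbitrarily close to the minimizer. If $n=1$, then $B_i^0=I$ for all $i$.

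*Proof:* *Step 1: the growth rate.* Let $\nu=n/N<1/10$ and $\theta_j=(2j-1)\pi/N$. For $\lambda=1+t\ge1$, define

$$G(\lambda)=\sum_{j=1}^n\frac1{\lambda e^{\iota\theta_j}-1}.$$

We have

$$2\operatorname{Re}G(\lambda)=-n+\sum_{j=1}^n\frac{\lambda^2-1}{|\lambda e^{\iota\theta_j}-1|^2},\qquad|\lambda e^{\iota\theta_j}-1|^2\le t^2+\lambda\theta_j^2 .$$

The real part is negative at $t=0$. At $t=n\theta_1^2=\pi\nu\theta_1\le\theta_1$, the first summand alone is at least $t/\theta_1^2=n$. Hence we can fix $t\in(0,\pi\nu\theta_1]$ with $\operatorname{Re}G(\lambda)=0$.

Put $\gamma=1+\lambda^{-N}$, and define the real number $\ell$ by $\gamma G(\lambda)/N=-\iota\ell$. Then $\gamma\ge2-Nt\ge2(1-5\nu)$. Since $t\le\pi\nu\theta_j$ and $\theta_j\le2\pi\nu$,

$$\frac{\lambda\sin\theta_j}{|\lambda e^{\iota\theta_j}-1|^2}\ge\frac{1-\theta_j^2/6}{(1+\pi^2\nu^2)\theta_j}\ge\frac{1-2\nu}{\theta_j}.$$

Summing over $j$ gives $\ell\ge(1-10\nu)h_n$. By (12), the number $\beta=1/(\ell\sqrt{\alpha\delta})$ lies in $(0,1)$.

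*Step 2: the orbit.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$, with inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. Let $U=\operatorname{diag}(e^{\iota\theta_j})$ and $\mathbf 1=(1,\dots,1)^T$. For $k\in\mathbb Z$, set

$$\phi_k=U^k\mathbf 1,\qquad p_k=\frac\gamma N(\lambda U)^k(\lambda U-I)^{-1}\mathbf 1 .$$

Since $U^N=-I$, we have $\phi_{k+N}=-\phi_k$. Summing a geometric series and using the definition of $\ell$ give, respectively,

$$Np_k=\sum_{j=k-N}^{k-1}\lambda^j\phi_j,\qquad\phi_k^*p_k=-\iota\ell\lambda^k.\tag{13}$$

In particular, $\langle\phi_k,p_k\rangle=0$.

*Step 3: the matrices.* Let $R:\mathbb C\to\mathbb C$ be the real-linear symmetric map whose matrix in the orthonormal basis $(-\iota,1)$ is

$$\begin{pmatrix}0&1/\ell\\1/\ell&\beta(\alpha-\delta)\end{pmatrix}.$$

Its eigenvalues are $\beta\alpha$ and $-\beta\delta$, and $R(-\iota\ell)=1$. Define real symmetric operators

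$$\Pi_kv=\phi_k\phi_k^*v,\qquad E_kv=\phi_kR(\phi_k^*v).$$

Both have period $N$ in $k$. The differences $\theta_j-\theta_l$ with $j\ne l$ are multiples of $2\pi/N$ but not of $2\pi$, so $\sum_{i=1}^N\Pi_i=NI$. Also,

$$-\beta\delta\,\Pi_k\preceq E_k\preceq\beta\alpha\,\Pi_k,\qquad E_kp_k=\lambda^k\phi_k.\tag{14}$$

Write $\mathbb R^d=\mathbb C^n\oplus\mathbb R^{d-2n}$ and extend $E_i$ by zero. Let

$$B_i^0=\big(\beta\Pi_i+(1-\beta)I\big)\oplus I .$$

These matrices are positive definite, sum to $NI$, and equal $I$ when $n=1$. By (14),

$$-\delta B_i^0\prec E_i\prec\alpha B_i^0.\tag{15}$$

*Step 4: the common starting point.* Choose $x_0\ne0$ in $\mathbb R^{d-2n}$. For $1\le i\le N$, regard $b_i=\lambda^{i-N}\phi_{i-N}$ as a vector in $\mathbb R^d$ and put

$$\hat E_i=E_i+\frac{b_ix_0^T+x_0b_i^T}{\|x_0\|^2},\qquad A_i=B_i^0-\hat E_i .$$

For large $\|x_0\|$, (15) also holds for $\hat E_i$. This gives the required bounds on $A_i$. Since $\alpha\le1$, it also gives $A_i\succ0$.

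We have $\hat E_ix_0=b_i$. The vector $b_{i_k}$ is a real multiple of $\phi_k$, so it is orthogonal to $p_k$. Therefore

$$\hat E_{i_j}x_0=\lambda^j\phi_j\quad(1-N\le j\le0),\qquad\hat E_{i_j}p_j=\lambda^j\phi_j\quad(j\ge1).\tag{16}$$

*Step 5: the run.* Suppose that no update has occurred before iteration $k$ and that $x_j=p_j$ for $1\le j<k$. By (2), (16) and (13),

$$Nx_k=\sum_{j=k-N}^{k-1}\hat E_{i_j}x_j=\sum_{j=k-N}^{k-1}\lambda^j\phi_j=Np_k .$$

Furthermore,

$$r_k=\hat E_{i_k}s_k=\lambda^k\phi_k-\lambda^{k-N}\phi_{k-N}=\gamma\lambda^k\phi_k .$$

The step $s_k$ equals $p_k-x_0$ for $k\le N$, and $\gamma p_k$ for $k>N$. Both are orthogonal to $\phi_k$. Hence $r_k^Ts_k=0$, the test (3) fails, and the induction continues.

Thus $\|x_k\|=\lambda^k\|p_0\|$. Keeping all matrices fixed and scaling the starting point scales the whole run, so the run can start arbitrarily close to zero. ∎

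### B. THE THRESHOLDS

In the following definitions, a guarantee means that $\nabla f(x_k)\to0$ for all admissible functions satisfying Assumption 1, all admissible initial matrices, and all starting points.

- $\delta^*(N,d)$ is the supremum of the $\delta$ for which (9) gives a guarantee for ICuREG-SR1 under Assumption 2.
- $\rho^*(N,d)$ is the supremum of the $\rho$ for which $(1-\rho)B_i\preceq\nabla^2f_i\preceq(1+\rho)B_i$ gives a guarantee for (2) with fixed matrices $B_i\succ0$.
- $L^*$ is the supremum of the $L$ for which $0\preceq\nabla^2f_i\preceq LI$ gives a guarantee, for all $N$ and $d$, for ICuREG-SR1 with $B_i^0=I$ under Assumption 2.

**Theorem 4.** As $m=\min\{N,d\}\to\infty$,

$$\delta^*(N,d)=\frac{\pi^2}{\ln^2m}\Big(1+O\Big(\frac{\ln\ln m}{\ln m}\Big)\Big),\qquad\rho^*(N,d)=\frac{\pi}{\ln m}\Big(1+O\Big(\frac{\ln\ln m}{\ln m}\Big)\Big).$$

Moreover, $7/4\le L^*\le1+\pi^2/4$.

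*Proof:* Theorem 2 gives $\delta^*\ge\Gamma_m^{-2}$ and $L^*\ge7/4$. Theorem 1 with $\alpha=\delta=\rho$ gives $\rho^*\ge\Gamma_m^{-1}$.

For large $m$, the choice $n=\lfloor m/\ln m\rfloor$ is allowed in Theorem 3, and

$$H:=(1-10n/N)h_n=\frac{\ln m}\pi-O(\ln\ln m)>1 .$$

The runs of Theorem 3 apply no correction, so they have fixed matrices and satisfy Assumption 2. Taking $\alpha=1$ gives $\delta^*\le H^{-2}$. Taking $\alpha=\delta$ gives $\rho^*\le H^{-1}$.

Finally, take $n=1$ and $\alpha=1$. Since $h_1=2/\pi$, every $\delta>\pi^2/4$ satisfies (12) for large $N$. Hence $L^*\le1+\pi^2/4$, with examples in dimension three. ∎

*Remark 1.* The decay of $\rho^*$ is caused by the cyclic order. With fixed matrices and independent uniform sampling, a standard argument covers every $\rho<1$. Let $x^*$ be the minimizer and

$$\Phi=\sum_i\big\|B_i(z_i-x^*)-\nabla f_i(z_i)+\nabla f_i(x^*)\big\|_{B_i^{-1}}^2 .$$

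By Cauchy–Schwarz, the point $x$ given by (2) satisfies $\|x-x^*\|_{\tilde B}^2\le\Phi$. Refreshing component $i$ replaces its term by at most $\rho^2\|x-x^*\|_{B_i}^2$. Hence $\mathbb E\Phi^+\le(1-(1-\rho^2)/N)\Phi$.

*Remark 2.* In Theorem 3, $r_k$ and $s_k$ are nonzero, so (3) fails strictly. The skipping and the growth therefore persist over any fixed finite horizon under small perturbations of the data. We do not claim that they persist for all time.

## V. A NUMERICAL EXAMPLE

With a larger Lipschitz constant, two components suffice. Take $B_1^0=B_2^0=I$, $x_0=(0,0,2)^T$ and $f_i(x)=\frac12x^TA_ix$, where

$$A_1=\begin{pmatrix}1&-4&0\\-4&18&-1\\0&-1&1\end{pmatrix},\qquad A_2=\begin{pmatrix}6&-9&-1\\-9&14&1\\-1&1&1\end{pmatrix}.$$

The leading principal minors are $(1,2,1)$ and $(6,3,1)$, so both components are strongly convex. With $a=(1,0,0)^T$ and $b=(1,1,0)^T$,

$$(I-A_1)a=2(I-A_1)x_0=(0,4,0)^T,\qquad(I-A_2)b=2(I-A_2)x_0=(4,-4,0)^T .$$

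Substitution in (2) gives, by induction,

$$x_{2p+1}=2^pa,\qquad x_{2p+2}=2^pb\qquad(p\ge0).$$

At odd iterations, $s_k\in\operatorname{span}\{a,x_0\}$ and $r_k$ is parallel to $(0,1,0)^T$. At even iterations, $s_k\in\operatorname{span}\{b,x_0\}$ and $r_k$ is parallel to $(1,-1,0)^T$. Thus $r_k^Ts_k=0$ throughout. Algorithm 2 of [1] skips every update, and its distance to the solution doubles with each pass.

## VI. CONCLUSION

The global convergence result of [1] extends to the incremental method only under a restriction on the initial matrices. For convex components and corrections satisfying Assumption 2, the worst-case tolerance for underestimating the Hessians is asymptotically $\pi^2/\ln^2\min\{N,d\}$. For fixed matrices, the tolerance for two-sided relative error is asymptotically $\pi/\ln\min\{N,d\}$. For identity initial matrices, we have determined the critical Lipschitz constant only within a factor of two, and its exact value remains open.

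## REFERENCES

[1] H. Chen, W.-H. Lam and S.-C. Chan, "On the convergence analysis of cubic regularized symmetric rank-1 quasi-Newton method and the incremental version in the application of large-scale problems," *IEEE Access*, 2019, DOI 10.1109/ACCESS.2019.2935900.

[2] H. Y. Benson and D. F. Shanno, "Cubic regularization in symmetric rank-1 quasi-Newton methods," *Math. Program. Comput.*, vol. 10, pp. 457–486, 2018.

[3] A. Mokhtari, M. Eisen and A. Ribeiro, "IQN: An incremental quasi-Newton method with local superlinear convergence rate," *SIAM J. Optim.*, vol. 28, no. 2, pp. 1670–1698, 2018.

[4] A. Lahoti, S. Senapati, K. Rajawat and A. Koppel, "Sharpened lazy incremental quasi-Newton method," arXiv:2305.17283.

[5] Z. Liu, L. Luo and B. K. H. Low, "Incremental quasi-Newton methods with faster superlinear convergence rates," arXiv:2402.02359.

[6] J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," *SIAM J. Optim.*, vol. 25, no. 2, 2015.

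[7] A. Defazio, T. Caetano and J. Domke, "Finito: A faster, permutable incremental gradient method for big data problems," in *Proc. Int. Conf. Mach. Learn.*, 2014.

[8] P. Latafat, A. Themelis, M. Ahookhosh and P. Patrinos, "Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity," *SIAM J. Optim.*, vol. 32, no. 3, 2022.

[9] A. Mokhtari, M. Gürbüzbalaban and A. Ribeiro, "Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate," *SIAM J. Optim.*, vol. 28, no. 2, 2018.

[10] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, American Mathematical Society, 1970.

[11] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.

[12] P. Oswald and W. Zhou, "Convergence analysis for Kaczmarz-type methods in a Hilbert space framework," *Linear Algebra Appl.*, vol. 478, 2015.
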